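# A note on column order under the multiplicative gamma process posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative gamma process is meant to arrange the $k$ columns of a loadings matrix by decreasing variance. This note asks whether its posterior does so. A non-asymptotic bound, valid for all data and hyperparameters, shows that the order is lost when the variances decay slowly, for instance polynomially. Under geometric decay, order emerges when the extreme variances have log-ratio of order $\sqrt k$, and the transition is computed exactly.

*Keywords:* Factor model; Hamiltonian path; Kendall correlation; Multiplicative gamma process; Phase transition.

## 1. Introduction

Many priors for overcomplete factorizations shrink later terms more than earlier ones, which invites reading the index of a term as a measure of its importance. A leading example is the multiplicative gamma process of Bhattacharya and Dunson (2011). Durante (2017) showed that its column variances need not be stochastically decreasing, and recommended hyperparameters that favor such an order. Legramanti et al. (2020) later built a prior with guaranteed increasing shrinkage, and Frühwirth-Schnatter (2023) showed that exchangeable spike-and-slab priors acquire this property after sorting.

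All these results describe the prior. The likelihood of a factor model ignores the order of the columns, so one may expect the data to determine the variances and a well-tuned prior to sort them. This note shows that the second step can fail for every choice of hyperparameters, and locates the point at which it starts to succeed.

The problem amounts to recovering the order in which a random walk has visited a given set of points. Its continuous analogue, Brownian motion conditioned on its local times, is the burglar of Warren and Yor (1998); see also Dremaux (2026). Related Gibbs measures on permutations are studied by Fyodorov and Muirhead (2021), and a square-root threshold governs the cycles of Mallows permutations (Gladkich and Peled, 2018). These works do not cover the present law. The main tool here is an exact formula for the probability that one column precedes another.

## 2. The multiplicative gamma process and the order of its columns

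Let $y=(y_1,\dots,y_n)$ be independent draws from $\mathrm N_p(0,\Lambda\Lambda^{\mathrm T}+\Sigma)$, where $\Lambda$ is $p\times k$. A priori, $\Sigma$ is diagonal with independent and identically distributed entries, and is independent of $\Lambda$. The loadings have prior

$$
\lambda_{jh}\mid\phi_{jh},\theta_h\sim \mathrm N(0,\theta_h/\phi_{jh}),\qquad \phi_{jh}\sim\mathrm{Ga}(\upsilon/2,\upsilon/2),\qquad \theta_h^{-1}=\prod_{l=1}^h\delta_l, \tag{1}
$$

with independent $\delta_1\sim\mathrm{Ga}(a_1,1)$ and $\delta_l\sim\mathrm{Ga}(a_2,1)$ for $l\ge2$.

Sort the variances as $\theta_{(1)}>\dots>\theta_{(k)}$, and call $x_i=-\log\theta_{(i)}$ the *level* of rank $i$. Let $\pi_h$ be the rank of column $h$, so that the intended order is $\pi_h=h$. Define a law on permutations by

$$
P_x(\pi)\propto\omega(\pi_1,\pi_k)\prod_{h<k}\exp\left(-e^{x_{\pi_{h+1}}-x_{\pi_h}}\right),\qquad \omega(i,j)=\exp\{(a_1-a_2)x_i-e^{x_i}+a_2x_j\}. \tag{2}
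$$

**Proposition 1.**

(i) *For every data set, $\mathrm{pr}(\pi\mid x,y)=P_x(\pi)$.*

(ii) *Fix $k$ and $\upsilon>2$. Let the data have column variances $\theta^0$, with levels $x^0$, and let $(\Lambda,\Sigma)$ be drawn from the prior given $\theta^0$. Then, for Lebesgue almost every $\theta^0$, $\mathrm{pr}(\pi\mid y)\to P_{x^0}(\pi)$ almost surely, along any given sequence on which $n$ and $p$ both increase to infinity.*

**Proof.** The density of $X_h=-\log\theta_h$, $h=1,\dots,k$, is proportional to

$$
\exp(a_1X_1-e^{X_1})\prod_{h\ge2}\exp\{a_2(X_h-X_{h-1})-e^{X_h-X_{h-1}}\}.
$$

The terms in $a_2$ telescope, which gives (2). The marginal likelihood of $(\theta_1,\dots,\theta_k)$ is symmetric, and (i) follows.

For (ii), follow the argument of Doob (1949) on the infinite data array. Letting $n\to\infty$ recovers the off-diagonal part of $\Lambda\Lambda^{\mathrm T}$. Almost surely, the diagonal entries have maximum $o(p)$, and $p^{-1}\Lambda^{\mathrm T}\Lambda\to\upsilon(\upsilon-2)^{-1}\mathrm{diag}(\theta)$. The $k$ largest eigenvalues of the off-diagonal part, divided by $p$, therefore determine $x$ in the limit. By martingale convergence, $\mathrm E\{P_x(\pi)\mid y\}\to P_x(\pi)$ almost surely. Fubini's theorem and the positivity of the prior density of $\theta$ give (ii). ∎

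Write $i\prec j$ when the column of rank $i$ lies to the left of the column of rank $j$, and set

$$
\Delta_{ij}=P_x(i\prec j)-P_x(j\prec i),\qquad K_b=\binom b2^{-1}\sum_{i<j\le b}\Delta_{ij}.
$$

Thus $K_b$ is the expected Kendall correlation between position and rank among the $b$ strongest columns.

Let $\psi$ be the digamma function and $a_*=1.4616\ldots$ its positive zero. If $a_2>a_*$, as under the recommendation $a_2\ge2$ of Durante (2017), then $X_h$ is a random walk with drift $\psi(a_2)>0$. The prior mean of $K_k$ then tends to one as $k\to\infty$. In (2), however, the hyperparameters act only on the first and last columns.

## 3. Order and disorder in the posterior

Attach a variable $U_i>0$ to each rank $i$, and call $x_i+\log U_i$ its *reach*. Extend $P_x$ by giving $(\pi,U)$ a density proportional to

$$
\omega(\pi_1,\pi_k)\prod_{i=1}^ke^{-U_i}\prod_{h<k}1\left(x_{\pi_{h+1}}\le x_{\pi_h}+\log U_{\pi_h}\right). \tag{3}
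$$

Integrating out $U$ returns (2). Given $\pi$, the $U_i$ are independent standard exponentials shifted by non-negative constants. Given $U$ and the two end columns, $\pi$ is uniform among the orders in which no level exceeds the reach of the preceding column. Let us first study uniform laws of this kind.

A *board* is a map $\rho$ from $\{0,\dots,N\}$ to itself that vanishes at exactly one point $t\neq0$. Let $\mathcal H(\rho)$ be the set of orderings of the labels $0,\dots,N$ that start at $0$, end at $t$, and give each $i\ne t$ a successor at most $\rho(i)$. For $1\le v\le N+1$, put

$$
c_i(v)=1\{\rho(i)\ge v\}-1(i\ge v),\qquad D_v=1+\sum_{i=0}^Nc_i(v).
$$

Then $D_1=D_{N+1}=1$ and, for $1\le v\le N$,

$$
D_v\le v,\qquad \#\{i:\rho(i)=v\}=D_v-D_{v+1}+1. \tag{4}
$$

For any ordering in $\mathcal H(\rho)$, $D_v$ counts the labels $i\neq t$ that have $\rho(i)\ge v$ and successor at most $v$. In particular, $D_v\ge1$ whenever $\mathcal H(\rho)$ is non-empty.

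When all $D_v\ge1$, let $\mathcal G$ be the directed multigraph with one edge $i\to\rho(i)$ for each $i$, and $D_v-1$ further edges $v\to v-1$ for each $v\ge1$. By (4), $\mathcal G$ is balanced: in-degree equals out-degree at every vertex. Its Laplacian with row and column $0$ deleted is the matrix $L$ given by

$$
(LH)_v=(D_v-1)\nabla H_v+H_v-H_{\rho(v)},\qquad \nabla H_v=H_v-H_{v-1},\quad H_0=0. \tag{5}
$$

By the matrix-tree theorem (Tutte, 1948), $\det L$ counts the spanning trees of $\mathcal G$ oriented towards $0$. By balance, the count is the same for every root.

The enumeration in the next lemma is a version of the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951). The proof uses the standard sequential construction of restricted permutations (e.g. Diaconis et al., 2001). The essential addition is (6).

**Lemma 1.** *If all $D_v\ge1$, then*

$$
\prod_{v=2}^N(D_v-1)\le|\mathcal H(\rho)|=\det L\le\prod_{v=1}^ND_v.
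$$

*If $\mathcal H(\rho)$ is non-empty and $g=L^{-1}$, with $g(0,\cdot)=0$, then a uniform ordering in $\mathcal H(\rho)$ satisfies*

$$
\mathrm{pr}(i\text{ precedes }j)-\mathrm{pr}(j\text{ precedes }i)=g(\rho(i),j)-g(\rho(j),i),\qquad 1\le i<j\le N. \tag{6}
$$

**Proof.** For $v=N,\dots,1$, choose the predecessor of $v$ uniformly among the $D_v$ unused labels with $\rho(i)\ge v$. Finally, let $t$ be the predecessor of $0$. The resulting successor map $\sigma$ is uniform among the $\prod_vD_v$ permutations with $\sigma\le\rho$. Those with a single cycle correspond to $\mathcal H(\rho)$.

Let $z_v$ and $u_v$ be the indicator vectors of the chosen label and of the available labels at step $v$. Then $\mathrm E(z_v\mid\text{past})=u_v/D_v$ and $u_{v-1}=u_v-z_v+w_v$, with $w_v$ deterministic.

For any exterior product $Y$ of some of $z_{v+1},\dots,z_N$, the expectations of $Y$ and $Y\wedge u_v$ can be computed factor by factor. This follows by downward induction on $v$. Linearity handles $Y\wedge z_v$ and $Y\wedge u_{v-1}$. For $Y\wedge z_v\wedge u_{v-1}$, use

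$$
\mathrm E(z_v\wedge u_{v-1}\mid\text{past})=D_v^{-1}u_v\wedge w_v,\qquad \mathrm Ez_v\wedge\mathrm Eu_{v-1}=D_v^{-1}\mathrm Eu_v\wedge w_v.
$$

Let $S_{il}=1\{\sigma(i)=l\}$ for $1\le i,l\le N$. It follows that each minor of $S$ has as its mean the same minor of $\mathrm ES$. Hence

$$
\mathrm E\det(I-S)=\det(I-\mathrm ES),\qquad \mathrm E\,\mathrm{adj}(I-S)=\mathrm{adj}(I-\mathrm ES). \tag{7}
$$

The matrix $I-S$ splits into blocks along the cycles of $\sigma$. The cycle through $0$ gives a block with determinant one. Each other cycle gives a singular block whose adjugate has all entries equal to one. With a single cycle, therefore, $\det(I-S)=1$ and the off-diagonal entries of the adjugate are $1(i\text{ precedes }j)$. With several cycles, the determinant vanishes and the adjugate is symmetric.

Now $\mathrm ES_{il}=D_l^{-1}\prod_{l<v\le\rho(i)}(1-1/D_v)$ for $l\le\rho(i)$, and $\mathrm ES_{il}=0$ otherwise. Thus $\mathrm ES=RB^{-1}$, where $(RH)_i=H_{\rho(i)}$ and $(BH)_v=D_vH_v-(D_v-1)H_{v-1}$. Since $L=B-R$ and $\det B=\prod_vD_v$, the first identity in (7) gives $|\mathcal H(\rho)|=\det L$. Since $(I-\mathrm ES)^{-1}=I+Rg$, the antisymmetric part of the second gives (6).

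For the lower bound, count the trees rooted at $1$ in which every $v\ge2$ uses one of its $D_v-1$ further edges. ∎

Two standard properties of $L$ will be used when $\det L>0$. First, balance gives the energy identity

$$
2\langle H,LH\rangle=\sum_{v=1}^N(D_v-1)(\nabla H_v)^2+\sum_{i=0}^N(H_i-H_{\rho(i)})^2. \tag{8}
$$

Second, $\mathcal G$ is strongly connected, so the maximum principle holds: $H$ attains its maximum on $\{0\}\cup\{LH>0\}$ and its minimum on $\{0\}\cup\{LH<0\}$. The same is true for $L^{\mathrm T}$, the Laplacian of the reversed graph. In particular, $g(u,v)$ and $g(v,u)$ both lie in $[0,g(v,v)]$.

The first theorem bounds the posterior order in terms of how crowded the variances are. Let

$$
m_l=\#\{i\le l:\theta_{(i)}\le2\theta_{(l)}\}.
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $a_1,a_2>0$, all levels $x$ and all $2\le b\le k$,*

$$
|K_b|\le\binom b2^{-1}\sum_{i<j\le b}|\Delta_{ij}|\le\frac Cb\sum_{l=1}^b\frac l{m_l^2}.
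$$

**Proof.** *Reduction to a board.* Cut the sequence $\pi$ just before each rank that is at most $b$. This gives a possibly empty initial string and $b$ blocks. Condition on $U$, on the initial string, on the set of blocks, and on which blocks come first and last.

Label the first block $0$, and label the others $1,\dots,N=b-1$ by increasing level of their leading columns. Let $t$ be the label of the last block and put $\rho(t)=0$. For $i\ne t$, let $\rho(i)$ be the largest positive label whose leading level does not exceed the reach of the last column of block $i$. By (3), the order of the blocks is uniform on $\mathcal H(\rho)$.

*A bound for each pair.* For $1\le u<v\le N$, let $H=g(\cdot,v)-g(\cdot,u)$ and $d(u,v)=H_v-H_u$. The maximum principle gives $H_u\le0\le H_v$ and $H_u\le H\le H_v$, so $|H|\le d(u,v)$. Transposing $g$ leaves $d$ unchanged, so also $|g(v,\cdot)-g(u,\cdot)|\le d(u,v)$.

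For $l\ne u,v$, (5) gives $H_{\rho(l)}-H_l=(D_l-1)\nabla H_l$. Hence, by (8),

$$
2d(u,v)\ge\sum_{u<l<v}D_l(D_l-1)(\nabla H_l)^2+(D_v-1)(\nabla H_v)^2.
$$

Since $d(u,v)=\sum_{u<l\le v}\nabla H_l$, the Cauchy–Schwarz inequality yields

$$
\min\{1,d(u,v)\}\le\bar d(u,v):=4\sum_{u<l<v}D_l^{-2}+4D_v^{-1}.
$$

This bound is trivial if one of the $D_l$ involved equals one. Extend $\bar d$ symmetrically, with $\bar d(u,u)=0$. For $i,j\notin\{0,t\}$, adding and subtracting $g(\rho(i),i)$ shows that (6) has absolute value at most $\bar d(i,j)+\bar d(\rho(i),\rho(j))$.

*Summation over pairs.* At most $l$ labels satisfy $i<l$. Since $D_l\ge1$, at most $l$ labels satisfy $\rho(i)<l$. Moreover, by (4),

$$
\sum_{i\ne t}\frac1{D_{\rho(i)}}-\sum_{v=1}^N\frac1{D_v}=\sum_{v=1}^N\Big(1-\frac{D_{v+1}}{D_v}\Big)\le\sum_{v=1}^N\log\frac{D_v}{D_{v+1}}=0.
$$

At most $2N$ pairs contain $0$ or $t$. The absolute conditional differences of precedence probabilities therefore sum, over all pairs, to at most

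$$
2N+8N\sum_{l=1}^N\Big(\frac l{D_l^2}+\frac1{D_l}\Big)\le2N+16N\sum_{l=1}^N\frac l{D_l^2}. \tag{9}
$$

*The size of $D_l$.* Now condition on $\pi$ alone, and let $q\in\{l,l+1\}$ be the leading rank of block $l$. Each of the $m_q$ columns with level in $[x_q-\log2,x_q]$, except the rightmost, is eventually followed by a column of rank at most $q$. Take the first such column and consider its immediate predecessor.

These $m_q-1$ predecessors are distinct, each ends a block, and each has level at least $x_q-\log2$. If a predecessor $i$ has $U_i\ge2$, its block is counted in $D_l$. Thus, given $\pi$,

$$
D_l\ \text{stochastically dominates}\ J\sim\mathrm{Bin}(m_q-1,e^{-2}). \tag{10}
$$

As $D_l\ge1$, it follows that $\mathrm E(D_l^{-2}\mid\pi)\le6\,\mathrm E[\{(J+1)(J+2)\}^{-1}]\le6e^4/m_q^2$. Taking expectations in (9) and dividing by $\binom b2=bN/2$ completes the proof. ∎

Theorem 1 is uniform in $(a_1,a_2)$, so it also holds under any hyperprior. It does not involve the $k-b$ weakest columns, and hence applies to the leading columns of an overfitted model.

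To find where order begins, let $k\to\infty$ with variances that decay geometrically at rate $\varepsilon=\varepsilon_k$. Assume that $a_1>0$, $a_2>a_*$ and $x_0\in\mathbb R$ are fixed, and that

$$
\max_{1\le i\le k}|x_i-x_0-\varepsilon i|=O(\varepsilon),\qquad \varepsilon\log k\to0,\qquad \varepsilon k/\log^2k\to\infty. \tag{11}
$$

Write $a=a_*$, $W=1/\varepsilon$ and $\ell=\lceil3W\log k\rceil$. From now on, $c$ and $C$ denote positive constants that do not depend on $k$.

Use the board from the proof of Theorem 1 with $b=k$. Blocks are then single columns, $N=k-1$, and label $i\ge1$ has rank $i$ or $i+1$. Put

$$
Q_v=\sum_{i\ne t}c_i(v)(v-i),\qquad T=\psi'(a)W^2/2.
$$

**Lemma 2.** *Under (11), statements (a) and (b) hold with probability tending to one, and the limits in (c) and (d) hold in probability.*

(a) *$|\rho(i)-i|\le\ell$ for all $i\ne t$.*

(b) *$\rho(0)\ge\sqrt W$, and $D_v-1\ge c\min(v,W)$ for all $\sqrt W\le v\le N$.*

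(c) *$k^{-1}\sum_{v\le N}\{(a\varepsilon D_v-1)^2+(Q_v/T-1)^2\}\to0$.*

(d) *$t/N\to1$.*

**Proof.** Let $s=\pi_1$, and let $\xi_i$ be the value of $\log U$ for the column labelled $i$. Write $\sum'$ for sums over $i\ne0,t$. For such $i$ and $1\le v\le N$,

$$
\rho(i)\ge v\iff\xi_i\ge\varepsilon(v-i)+O(\varepsilon), \tag{12}
$$

where the threshold is deterministic given $s$. By (3),

$$
P_x(s,t,\mathrm dU)=Z^{-1}\omega\,|\mathcal H(\rho)|\,\mathbb Q_0(\mathrm dU). \tag{13}
$$

Here $Z$ is a normalizing constant, $\omega$ is the weight of the two end columns, and $\mathbb Q_0$ is the law of independent standard exponentials. If some $i\neq t$ reaches no positive label, set $\rho(i)=0$ and $|\mathcal H(\rho)|=0$.

Let $\mathbb Q$ be the product law obtained from $\mathbb Q_0$ by taking $e^{\xi_i}\sim\mathrm{Ga}(1+a,1)$ for $i\ne0,t$. Then $\mathrm d\mathbb Q/\mathrm d\mathbb Q_0=\Gamma(1+a)^{1-N}\exp(a\sum'\xi_i)$. Since $\psi(a)=0$,

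$$
\mathrm E_{\mathbb Q}\xi_i=\psi(1+a)=1/a,\qquad \mathrm E_{\mathbb Q}\xi_i^2=\psi'(1+a)+1/a^2=\psi'(a). \tag{14}
$$

The first step is to show that, uniformly in $s$ and $t$,

$$
P_x(s,t,\mathrm dU)\le e^{o(k)}\exp(-e^{x_s})\,\mathbb Q(\mathrm dU). \tag{15}
$$

*Upper bound for the numerator of (13).* Put $V=\{W\Gamma(a)/e\}^N$. If $\mathcal H(\rho)$ is non-empty, (12) gives

$$
\sum_{v\le N}D_v=N+\sum_i\{\rho(i)-i\}\le W{\sum}'\xi_i+O(k).
$$

Combining Lemma 1 with $D_v\le(W/ae)\,e^{a\varepsilon D_v}$ yields $|\mathcal H(\rho)|\,\mathrm d\mathbb Q_0\le Ve^{o(k)}\mathrm d\mathbb Q$. Also $\omega=\exp\{-e^{x_s}+O(\varepsilon k)\}$. For (15), it remains to prove $Z\ge Ve^{-o(k)}$.

*Lower bound for $Z$.* Take $s=1$ and $t=N$, fix a small $\delta>0$, and consider the events

$$
\{\rho(i)\ge i-\ell\text{ for }i\ne t\},\qquad\{D_v\ge(1-\delta)W/a\text{ for }\ell\le v\le N\},\qquad\{\xi_i\ge1\text{ for }i\le2\ell\}.
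$$

The first has $\mathbb Q$-probability tending to one, because $\mathbb Q(\xi_i<-2\log k)\le k^{-2}$.

So does the second. By (12) and (14), for $v\ge\ell$ the variable $D_v$ is a sum of independent bounded terms, with mean at least $\{1/a-o(1)\}W$ and variance $O(W)$. Bernstein's inequality bounds the total failure probability by $ke^{-c_\delta W}\to0$.

The third has probability at least $c^{2\ell+1}=e^{-o(k)}$.

Increasing events of independent variables are positively correlated (Harris, 1960), so the intersection of the three has probability $e^{-o(k)}$. This remains true after imposing $\sum'\xi_i\le N(1/a+\delta)$, which fails with probability at most $e^{-c_\delta k}$.

On the resulting event $\rho$ is a board. For $2\le v<\ell$, the only negative $c_i(v)$ is $c_t(v)$, while $c_{v-1}(v)=c_{v-2}(v)=1$. Hence $D_v\ge2$ for these $v$, and Lemma 1 gives $|\mathcal H(\rho)|\ge\{(1-2\delta)W/a\}^{N-\ell}$.

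Since $\ell\log W=o(k)$, changing measure back to $\mathbb Q_0$ gives $Z\ge Ve^{-C\delta k-o(k)}$. As $\delta$ is arbitrary, (15) follows. There are at most $k^2$ pairs $(s,t)$, so any event whose $\mathbb Q$-probability is uniformly at most $e^{-ck}$ has vanishing probability under $P_x$.

*Proof of (a).* By (15), $x_s\le\log k$ and $\max_i\xi_i\le\log k$ with probability tending to one. The conditional law of $U$ given $\pi$ shows that $\min_i\xi_i\ge-2\log k$ with probability at least $1-1/k$. Together with (11), these bounds give (a).

*Proof of (b).* Given $\pi$, the reach of the first column is $\log(e^{x_{\pi_2}}+e^{x_s}U')\ge x_1+\log(1+U')$, with $U'$ standard exponential. This gives the first claim. The second follows from (10), the bound $m_q\ge c\min(q,W)$ and Chernoff's inequality, because $\sum_{\sqrt W\le v\le N}e^{-c\min(v,W)}\to0$.

*Proof of (c).* For $q\in\{0,1\}$, put $\chi_{iv}=\varepsilon(v-i)$ and $F_v=\varepsilon\sum'c_i(v)\chi_{iv}^q$. By (a), $F_v$ is uniformly within $o(1)$ of $\varepsilon D_v$ when $q=0$, and of $\varepsilon^2Q_v$ when $q=1$. By (14), it suffices to prove that $k^{-1}\sum_v(F_v-\mu)^2\to0$, where $\mu=\mathrm E_{\mathbb Q}\xi^{q+1}/(q+1)$.

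Fix $A\ge1$. Let $F_v^A$ retain only the terms with $|\chi_{iv}|\le A$, and define $\mu^A$ as $\mu$ with $\xi$ clipped to $[-A,A]$. The $F_v^A$ are bounded by a constant depending on $A$. By (12), for $AW<v<N-AW$ they have $\mathbb Q$-mean $\mu^A+o(1)$ and variance $O_A(\varepsilon)$. Thus $\sum_v(F_v^A-\mu^A)^2$ has $\mathbb Q$-mean $o(k)$.

Changing one $\xi_i$ alters $O_A(W)$ terms of this sum, each by $O_A(\varepsilon)$. By the bounded differences inequality (McDiarmid, 1989), the sum exceeds $\delta k$ with $\mathbb Q$-probability at most $e^{-c_{A,\delta}k}$. It is therefore $o(k)$ in $P_x$-probability.

For the remainder, the Cauchy–Schwarz inequality and (12) give

$$
\sum_v(F_v-F_v^A)^2\le\sum_v\Big(\varepsilon\sum_{i:|\chi_{iv}|>A}\chi_{iv}^{-2}\Big)\Big(\varepsilon{\sum}'|c_i(v)|\chi_{iv}^4\Big)\le\frac CA{\sum}'(1+|\xi_i|)^5.
$$

The last sum is $O(k)$ in $P_x$-probability. For the negative parts of the $\xi_i$, this follows from the law of $U$ given $\pi$. For the positive parts, it follows from (15) and Chernoff's inequality, since $\mathrm E_{\mathbb Q}\exp\{(\xi^+)^5\}<\infty$. Letting $A\to\infty$ proves (c).

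*Proof of (d).* Fix $\alpha>0$ and $0<\delta<(a_2-a)\alpha$, and put $t'=t+\lceil W\rceil$. Let $\mathcal E$ be the event that $D_v\ge3$ for $t'<v\le N$ and

$$
\prod_{t'<v\le N}\frac{D_v-1}{D_v-2}\le\exp\{a\varepsilon(N-t)+\delta\varepsilon k\}.
$$

By (b), $|(D_v-2)^{-1}-a\varepsilon|\le C\varepsilon(|a\varepsilon D_v-1|+\varepsilon)$ for $W<v\le N$. Hence (c) gives $P_x(\mathcal E)\to1$.

Fix $s$ and $t\le N-\alpha k$, and take a board in $\mathcal E$ with $\mathcal H(\rho)$ non-empty. First raise $\rho(N)$ to $N$, which decreases neither $|\mathcal H|$ nor any $D_v$. Then set $\rho(t)=t'$ and $\rho(N)=0$, and call the result $\rho'$.

This second change lowers $D_v$ by one for $t'<v\le N$, and leaves the other $D_v$ unchanged. Spanning trees rooted at $t$ use neither an edge leaving $t$ nor the loop at $N$. Counting these trees in Lemma 1 gives

$$
|\mathcal H(\rho')|\ge|\mathcal H(\rho)|\prod_{t'<v\le N}\frac{D_v-2}{D_v-1}.
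$$

If $\xi_t\ge2$, the board determined by $(s,N,U)$ dominates $\rho'$ pointwise. Under $\mathbb Q_0$, this event has constant probability and is independent of $\rho$. Moving the last column from $t$ to $N$ multiplies $\omega$ by $\exp\{a_2\varepsilon(N-t)+o(1)\}$. Hence (13) gives

$$
P_x(s,t,\mathcal E)\le C\exp[-\{(a_2-a)\alpha-\delta\}\varepsilon k]\,P_x(s,N).
$$

The sum over $s$ and $t\le N-\alpha k$ is at most $Cke^{-c\varepsilon k}\to0$, which proves (d). ∎

These estimates determine the Green function in (6), and hence the probability that two columns are inverted.

**Theorem 2.** *Under (11), there are numbers $r_1,\dots,r_k\ge0$, depending on $k$, such that $k^{-1}\sum_ir_i\to0$ and, for all $i<j$,*

$$
\left|P_x(j\prec i)-\frac12\exp\left\{-\frac{2\varepsilon^2(j-i)}{\psi'(a_*)}\right\}\right|\le r_i+r_j.
$$

**Proof.** Work on an event of probability tending to one on which (a) and (b) hold, and on which the errors in (c) and (d) are bounded by a deterministic $o(1)$. Note that $\ell=o(T)$ and $\ell=o(k)$. Fix a label $j$ with $2\ell\le j<t$ and put $H=g(\cdot,j)$.

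*Energy.* The column sums of $L$ are $1\{v=\rho(0)\}$. Summing $(LH)_v=1(v=j)$ over $v$ therefore gives $H_{\rho(0)}=1$.

For $v\ne j$, (5) gives $(D_v-1)\nabla H_v=H_{\rho(v)}-H_v$. Since $H$ is largest at $j$, (5) also gives $0\le(D_j-1)\nabla H_j\le1=H_{\rho(0)}-H_0$. Hence, by (8),

$$
\sum_v(D_v-1)^2(\nabla H_v)^2\le2H_j. \tag{16}
$$

By (b) and the Cauchy–Schwarz inequality, whenever $u,v\ge\sqrt W$ and $|u-v|\le2\ell$,

$$
(H_u-H_v)^2\le C(W^{-1/2}+\ell/W^2)H_j=o(1)H_j. \tag{17}
$$

In particular, $|H_{2\ell}-1|\le o(1)H_j^{1/2}$.

*A first-order equation.* Rewrite (5) as $(LH)_l=\nabla H_l\sum_ic_i(l)-\sum_vc_l(v)\nabla H_v$, and sum over $l\ge u$, where $1\le u\le t$. The terms involving $c_t$ add up to $H_{u-1}$, so

$$
H_{u-1}+\sum_vM_{uv}\nabla H_v=1(u\le j),\qquad M_{uv}=\sum_{i\ne t}c_i(v)\{1(v\ge u)-1(i\ge u)\}. \tag{18}
$$

For $1\le u,v\le N$, the coefficients satisfy $M_{uv}\ge0$ and $\sum_uM_{uv}=Q_v$. By (a), $M_{uv}=0$ when $|u-v|>\ell$.

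Let $\kappa=1-1/T$. For $2\ell\le w<t$, put $f_u=\kappa^{w-u}1(2\ell<u\le w)$. Then

$$
\sum_uf_u(\nabla H_u+H_{u-1}/T)=H_w-\kappa^{w-2\ell}H_{2\ell},\qquad T^{-1}\sum_{u\le j}f_u=\kappa^{(w-j)^+}-\kappa^{w-2\ell}.
$$

Multiplying (18) by $f_u/T$ and summing over $u$ gives

$$
H_w-\kappa^{(w-j)^+}=\kappa^{w-2\ell}(H_{2\ell}-1)+\sum_ve_{wv}\nabla H_v,\qquad e_{wv}=f_v-T^{-1}\sum_uf_uM_{uv}. \tag{19}
$$

*The error term.* Write $\sum_uf_uM_{uv}=Q_v\tilde f_v$, taking $\tilde f_v=f_v$ if $Q_v=0$. Then $\tilde f_v$ is an average of the $f_u$ over $|u-v|\le\ell$, with weights that do not depend on $w$, and

$$
e_{wv}=(f_v-\tilde f_v)+\tilde f_v(1-Q_v/T).
$$

Except for $O(\ell)$ indices near the two jumps of $f$, one has $|f_v-\tilde f_v|\le C\ell f_v/T$. Thus $\sum_v(f_v-\tilde f_v)^2\le C\ell$. Also $\sum_w\tilde f_v^{\,2}\le\sum_w\tilde f_v\le T$. Consequently, by (c),

$$
\frac1k\sum_w\frac1T\sum_ve_{wv}^2\le\frac{C\ell}T+\frac2k\sum_v(1-Q_v/T)^2=o(1). \tag{20}
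$$

Since $e_{wv}=0$ for $v\le\ell$, (b) and (16) bound $|\sum_ve_{wv}\nabla H_v|$ by $C(H_jT^{-1}\sum_ve_{wv}^2)^{1/2}$. Combining this with (17), (19) and (20) gives numbers $\zeta_w\ge0$, not depending on $j$, such that $k^{-1}\sum_w\zeta_w=o(1)$ and

$$
\big|g(u,j)-\kappa^{(w-j)^+}\big|\le\zeta_w\,g(j,j)^{1/2}\qquad\text{for }u=w\text{ and }u=\rho(w).
$$

Taking $u=w=j$ shows that $g(j,j)^{1/2}\le1+\zeta_j$.

*Conclusion.* Let $2\ell\le i<j<t$, with $\zeta_i,\zeta_j\le1$. Then (6) is within $2(\zeta_i+\zeta_j)$ of $1-\kappa^{j-i}$. The conditional probability that $j$ precedes $i$ is therefore within $\zeta_i+\zeta_j$ of $\kappa^{j-i}/2$.

Replace each $\zeta_w$ by $\min(1,\zeta_w)$. Set $\zeta_w=1$ for the $o(k)$ labels outside $[2\ell,t)$, and for all labels off the event fixed at the start. The last bound then holds for all pairs and all boards.

Ranks and positive labels differ by at most one, and $\sup_{d\ge0}|\kappa^d-e^{-d/T}|=O(1/T)$. The theorem follows by taking $r_i$ to be $C/T$ plus the expectation of $\zeta$ at the label of rank $i$. ∎

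## 4. Illustrative scenarios

Suppose first that the leading variances decay polynomially, with $\theta_{(l)}\propto l^{-\alpha}$ for $l\le b$. Then $m_l\ge(1-2^{-1/\alpha})l$, and Theorem 1 gives $K_b=O(\log b/b)$ for every $\alpha>0$. If instead $\theta_{(l)}\propto\exp(-l^\alpha)$ with $0<\alpha<1/2$, then $m_l\ge l^{1-\alpha}\log2$ and $K_b=O(b^{2\alpha-1})$. In both cases, for most pairs of leading columns, the probability that the stronger one comes first tends to $1/2$. This holds even if $a_2$ grows with $b$.

Geometric decay displays the whole transition.

**Corollary 1.** *Fix $a_1>0$ and $a_2>a_*$, and assume the first two conditions in (11). Suppose that*

$$
k^{-1/2}\log(\theta_{(1)}/\theta_{(k)})\to\gamma\in[0,\infty].
$$

*Then, with $\beta=2\gamma^2/\psi'(a_*)$,*

$$
K_k\to1-\frac{2(\beta-1+e^{-\beta})}{\beta^2}, \tag{21}
$$

*where the limit is $0$ at $\gamma=0$ and $1$ at $\gamma=\infty$. For $\gamma=0$, the conclusion holds uniformly over all $a_1,a_2>0$.*

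**Proof.** The hypothesis means that $\varepsilon\sqrt k\to\gamma$. If $\gamma=0$, Theorem 1 and $m_l\ge c\min(l,W)$ give $|K_k|\le C(k^{-1}\log k+k\varepsilon^2)\to0$. If $\gamma>0$, all of (11) holds. Averaging Theorem 2 over pairs then gives the limit $1-2\int_0^1(1-u)e^{-\beta u}\,\mathrm du$, which equals (21). ∎

Table 1 evaluates (21), using $\psi'(a_*)\approx0.9677$.

| $\gamma$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Limit of $K_k$ | 0.04 | 0.15 | 0.44 | 0.79 | 0.94 |
| $e^{\gamma\sqrt k}$ at $k=100$ | 12 | 148 | $2.2\times10^4$ | $4.9\times10^8$ | $2.4\times10^{17}$ |

*Table 1. Limiting expected Kendall correlation between column index and rank. The last row only indicates the size of the corresponding ratio $\theta_{(1)}/\theta_{(k)}$.*

The limit is the same for all $a_1>0$ and $a_2>a_*$, so increasing $a_2$ does not move the transition. Condition (11) allows a set of variances of positive Lebesgue measure. Hence, by Proposition 1(ii), the limit (21) is attained by posteriors of the full factor model when $n,p\to\infty$ first and $k\to\infty$ afterwards.

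## 5. Discussion

The prior owes its order to the drift of a random walk. Once the set of variances is fixed, that drift survives only as a weight on the two end columns. These two columns can order an evenly spaced set of levels only if its range is at least of order $\sqrt k$, the distance a driftless walk covers in $k$ steps.

The index of a column should therefore not be read as its importance, and posterior draws should be sorted before columns are interpreted or discarded. Sorting leaves $\Lambda\Lambda^{\mathrm T}+\Sigma$ unchanged.

The constant in Theorem 1 is large, and Theorem 2 is asymptotic, so neither gives accurate values for small $k$. The behavior above the threshold when $a_2\le a_*$, and the exact inversion probabilities for a fixed rate $\varepsilon$, are not determined here.
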